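\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Perp}{\perp\!\!\!\perp}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\inp}{\overset{P}{\rightarrow}}
\newcommand{\indist}{\overset{d}{\rightarrow}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hc}{\mathrm{hc}}
\newcommand{\md}{\mathrm{mod}}
\newcommand{\st}{\mathrm{strat}}
\allowdisplaybreaks

\begin{document}

\title{\bf A short proof of the limit theorems for interaction tests with covariate-adaptive randomization}
\author{Claude}
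\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Ma derived the limiting behavior of three tests for the interaction of a treatment with a categorical covariate under covariate-adaptive randomization. We give a short proof of their theorems under their assumptions: independent and identically distributed units, nondegenerate outcomes with finite variances, finitely many strata, and assignments that depend on the units only through the strata. If the treated fraction in every stratum tends to a common target, the stratified-adjusted test is asymptotically valid. If the scaled imbalances also have independent conditional normal limits, with variances at most those of simple randomization, then the usual test is conservative, the modified test is valid, and stratified adjustment loses no efficiency. The proof rests on one observation. After the assignments are sorted within strata, all but a vanishing fraction of them agree with a fixed rule that treats an initial segment of the sample. The classical central limit theorem for identically distributed vectors then takes the place of the functional and conditional Lindeberg theorems used in earlier proofs.
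\end{abstract}

\section{Introduction}

Whether a treatment works equally well in all patient subgroups is usually judged by an interaction test. The standard theory of such tests assumes independent treatment assignments. Many trials instead balance the arms across baseline strata, by permuted blocks \citep{Zelen1974}, a biased coin \citep{Efron1971}, or minimization \citep{Pocock1975}. These covariate-adaptive designs make the assignments dependent, and conventional tests of the overall effect can become conservative \citep{Shao2010,Bugni2018}.

\citet{Zhang2023} developed the corresponding model-free theory for interactions. Their main result, in its most general form (their Theorems 11--15 and Lemma 8), concerns a categorical covariate that may or may not be used for stratification. It gives the joint normal limits of the unadjusted and stratified-adjusted subgroup estimators, orders the covariance matrices, and determines the limiting levels of three Wald tests. Their Theorems 1--10 treat the binary case.

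Two methods are in use for limit theorems of this kind. Both split an estimator into a within-stratum sum, a term due to the random stratum sizes and, for unadjusted estimators, a term due to imbalance. \citet{Bugni2018} order the units by stratum and arm, replace them by auxiliary independent sequences, and remove the random limits of summation with a functional central limit theorem. This coupling is used by \citet{Zhang2023}, \citet{Wang2023}, \citet{Rafi2023}, and recently \citet{Kim2026}. The second method, the more direct of the two, is that of \citet{Ye2022}. They condition on all strata and assignments, verify Lindeberg's condition for the resulting array, and combine the conditional limit with the limit of the stratum-size term. \citet{Bannick2023} use the same conditioning for more general estimators.

We avoid both constructions by reducing the trial to an ordinary two-sample problem. Let $\pi$ be the target treated fraction and $n$ the sample size. We leave the units in their original order and sort only the assignments, so that within each stratum the treated units come first. This does not change the law of the estimators. The sorted assignments differ in only $o_P(n)$ places from the nonrandom rule ``treat unit $i$ if $i\le\pi n$'', and a second-moment bound disposes of those places. Because the stratum labels are still an independent sample, the stratum sizes need no separate treatment. The stratified-adjusted estimator reduces to two independent sums of identically distributed vectors, and the unadjusted estimator has just one more term, which is linear in the imbalances. The same comparison gives the law of large numbers needed for variance estimation.

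Several ingredients are borrowed. Invariance under reordering within strata underlies the coupling of \citet{Bugni2018}; see also \citet[Lemma C.4]{Rafi2023}. Our last step for the imbalance term is their conditioning argument, written with characteristic functions. Comparing two nested samples in mean square goes back to \citet{Hajek1960}. The transformed outcomes are those of \citet{Zhang2023}, who credit \citet{Ma2022}. The view of adjustment as a projection is standard \citep{Tsiatis2008}, and variances written as a simple-randomization variance minus a correction appear in \citet{Wang2023} and \citet{Bannick2023}. Our contribution is the comparison with a single nonrandom cutoff shared by all strata, which we have not seen in this setting, and the proof that results from it.

Section~\ref{sec:frame} sets out the assumptions. Section~\ref{sec:sum} states the limit theorem obtained by sorting, Section~\ref{sec:tests} gives the results on interaction tests, and Section~\ref{sec:disc} comments on the scope of the method. The appendices contain complete proofs, which use no result from the literature on covariate-adaptive randomization.

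\section{Framework and notation}\label{sec:frame}

Let $W_i=(Y_i(1),Y_i(0),Z_i)$, $i\ge1$, be independent and identically distributed (i.i.d.) copies of $W=(Y(1),Y(0),Z)$, which consists of two potential outcomes and the baseline covariates. The stratum $S\in\mathcal S$ and the covariate of interest $X\in\mathcal X=\{0,\dots,K\}$, $K\ge1$, are functions of $Z$, and $\mathcal S$ is finite. No relation between $S$ and $X$ is assumed. Unit $i\le n$ receives treatment $A_i\in\{0,1\}$, and we observe $Y_i=Y_i(A_i)$. A superscript $(n)$ collects the first $n$ terms of a sequence. For the target $\pi\in(0,1)$, put $\pi_1=\pi$, $\pi_0=1-\pi$, and
\[
D_n(s)=\sum_{i=1}^n(A_i-\pi)I(S_i=s).
\]

Write $p(s)=\pr(S=s)>0$, $p_x=\pr(X=x)>0$, and $p_{.x}(s)=\pr(S=s,X=x)$. Pairs $(s,x)$ with $p_{.x}(s)=0$ are omitted everywhere. The corresponding sample counts are $n(s)$, $n_x$, and $n_{.x}(s)$, and $n_{ax}$ counts the units with $A_i=a$ and $X_i=x$. Let
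\begin{gather*}
\mu_{ax}=E\{Y(a)\mid X=x\},\qquad \sigma^2_{ax}=\var\{Y(a)\mid X=x\},\\
\mu_{ax}(s)=E\{Y(a)\mid S=s,X=x\}.
\end{gather*}
Their sample versions in arm $a$ are $\bar Y_{ax}$, $\hat\sigma^2_{ax}$ (with divisor $n_{ax}$), and $\hat\mu_{ax}(s)$. A statistic may be given any value when a group is empty or a matrix to be inverted is singular; these events will have probability tending to zero.

The vector $\tau$ of subgroup effects has entries $\tau_x=\mu_{1x}-\mu_{0x}$. Define the $K\times(K+1)$ matrix $R$ by $R\tau=(\tau_1-\tau_0,\dots,\tau_K-\tau_0)\T$. The hypothesis of no interaction is $H_0:R\tau=0$. The following are Assumptions 1--4 of \citet{Zhang2023}.

\begin{assumption}\label{a:mom}
For all $a\in\{0,1\}$ and $x\in\mathcal X$, we have $E\{Y(a)^2\}<\infty$ and $\max_s\var\{Y(a)\mid S=s,X=x\}>0$.
\end{assumption}

\begin{assumption}\label{a:ind}
$W^{(n)}\Perp A^{(n)}\mid S^{(n)}$.
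\end{assumption}

\begin{assumption}\label{a:normal}
Almost surely, the conditional law of $\{n^{-1/2}D_n(s)\}_{s\in\mathcal S}$ given $S^{(n)}$ converges weakly to $N(0,\diag\{p(s)q(s):s\in\mathcal S\})$, where $0\le q(s)\le\pi_1\pi_0$.
\end{assumption}

\begin{assumption}\label{a:weak}
$D_n(s)/n(s)\inp0$ for every $s\in\mathcal S$.
\end{assumption}

Since $n(s)/n\to p(s)>0$ almost surely, Assumption~\ref{a:weak} says that $D_n(s)=o_P(n)$. It therefore follows from Assumption~\ref{a:normal}, under which $D_n(s)=O_P(n^{1/2})$.

For a function $f$ of $W$, write $f_i=f(W_i)$ and $M(f)=E(ff\T)$. For $C$ equal to $S$, $X$, or the pair $SX=(S,X)$, write $f^C=E(f\mid C)$, with value $f^C(c)$ on $\{C=c\}$. Conditional expectation is an orthogonal projection, so for square-integrable $f$,
\begin{equation}\label{eq:pyth}
M(f-f^C)=M(f)-M(f^C).
\end{equation}

\section{Limit theorem for sums}\label{sec:sum}

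The dependence among the assignments is dealt with once, in the next theorem. For $\mathbb R^d$-valued functions $u$ and $v$ of $W$, let
\[
T_n(u,v)=\frac1{\sqrt n}\sum_{i=1}^n\{u_i+(A_i-\pi)v_i\},\qquad
Q(v)=\sum_{s\in\mathcal S}p(s)q(s)\,v^S(s)v^S(s)\T .
\]
When $v^S=0$, we set $Q(v)=0$ whether or not Assumption~\ref{a:normal} holds.

\begin{theorem}\label{thm:sum}
Suppose that Assumptions \ref{a:ind} and \ref{a:weak} hold.
\begin{enumerate}
\item[(i)] If $E|f|<\infty$, then $n^{-1}\sum_{i=1}^nI(A_i=a)f_i\inp\pi_aE(f)$ for $a\in\{0,1\}$.
\item[(ii)] Let $u$ and $v$ be square integrable, with $E(u)=0$. If $v^S=0$, or if Assumption~\ref{a:normal} holds, then
\[
T_n(u,v)\indist N\big(0,\;M(u)+\pi_1\pi_0M(v-v^S)+Q(v)\big).
\]
\end{enumerate}
\end{theorem}

\section{Interaction tests for categorical covariates}\label{sec:tests}

\subsection{Interaction term Wald test}

Let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^{K+1}$, and define the random vectors
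\[
r_a=\frac{Y(a)-\mu_{aX}}{p_X}\,e_X,\qquad h=r_1-r_0,\qquad g=\frac{r_1}{\pi_1}+\frac{r_0}{\pi_0}.
\]
Each has conditional mean zero given $X$. Their other conditional means are determined by
\begin{equation}\label{eq:means}
r_a^{SX}(s,x)=\frac{\mu_{ax}(s)-\mu_{ax}}{p_x}\,e_x,\qquad
r_a^S(s)=\sum_x\frac{p_{.x}(s)}{p(s)}\,r_a^{SX}(s,x).
\end{equation}
Put
\begin{align}
\Sigma_\hc&=\frac{M(r_1)}{\pi_1}+\frac{M(r_0)}{\pi_0}
=\diag\Big(\frac{\sigma^2_{1x}}{\pi_1p_x}+\frac{\sigma^2_{0x}}{\pi_0p_x}:x\in\mathcal X\Big),\label{eq:hc}\\
\Sigma&=\Sigma_\hc-\sum_sp(s)\{\pi_1\pi_0-q(s)\}\,g^S(s)g^S(s)\T.\label{eq:Sigma}
\end{align}

The unadjusted estimator $\hat\tau$ has entries $\bar Y_{1x}-\bar Y_{0x}$. Its usual covariance estimator is $\hat\Sigma_\hc=\diag(n\hat\sigma^2_{1x}/n_{1x}+n\hat\sigma^2_{0x}/n_{0x}:x\in\mathcal X)$. The modified estimator $\hat\Sigma_\md$ is obtained by substituting sample proportions, means, and variances into \eqref{eq:means}--\eqref{eq:Sigma}, with $\pi$ and $q(s)$ known. For a level $\alpha\in(0,1)$, define the Wald test
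\[
\phi_n(t,G)=I\big\{n(Rt)\T(RGR\T)^{-1}Rt>\chi^2_{K,1-\alpha}\big\},
\]
where $\chi^2_{K,1-\alpha}$ is the upper $\alpha$ point of $\chi^2_K$. The usual test is $\phi_n(\hat\tau,\hat\Sigma_\hc)$, and the modified test is $\phi_n(\hat\tau,\hat\Sigma_\md)$.

\begin{theorem}[{\citealp[Theorems 11--13]{Zhang2023}}]\label{thm:wald}
Under Assumptions \ref{a:mom}, \ref{a:ind}, and \ref{a:normal},
\[
\sqrt n(\hat\tau-\tau)\indist N(0,\Sigma).
\]
If $H_0$ also holds, then
\[
\lim_{n\to\infty}E\{\phi_n(\hat\tau,\hat\Sigma_\md)\}=\alpha,\qquad
\lim_{n\to\infty}E\{\phi_n(\hat\tau,\hat\Sigma_\hc)\}\le\alpha,
\]
and the second limit equals $\alpha$ if and only if
\begin{equation}\label{eq:equal}
\{\pi_1\pi_0-q(s)\}\,Rg^S(s)=0\quad\text{for all }s\in\mathcal S.
\end{equation}
\end{theorem}

\subsection{Stratified-adjusted interaction test}

The stratified-adjusted estimator $\hat\tau_\st$ has entries
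\[
\sum_s\frac{n_{.x}(s)}{n_x}\{\hat\mu_{1x}(s)-\hat\mu_{0x}(s)\},\qquad x\in\mathcal X.
\]
Put
\begin{equation}\label{eq:strat}
\Sigma_\st=\Sigma_\hc-\pi_1\pi_0\sum_{s,x}p_{.x}(s)\,g^{SX}(s,x)g^{SX}(s,x)\T,
\end{equation}
and obtain $\hat\Sigma_\st$ by the same substitution as before. Both matrices are diagonal, because $g^{SX}(s,x)$ and its sample version are multiples of $e_x$. We write $G\succeq H$ when $G-H$ is positive semidefinite.

\begin{theorem}[{\citealp[Theorems 14 and 15, Lemma 8]{Zhang2023}}]\label{thm:strat}
Under Assumptions \ref{a:mom}, \ref{a:ind}, and \ref{a:weak},
\[
\sqrt n(\hat\tau_\st-\tau)\indist N(0,\Sigma_\st),
\]
and $E\{\phi_n(\hat\tau_\st,\hat\Sigma_\st)\}\to\alpha$ when $H_0$ holds. Under Assumptions \ref{a:mom}, \ref{a:ind}, and \ref{a:normal}, we also have $\Sigma\succeq\Sigma_\st$.
\end{theorem}

Appendix~\ref{app:not} checks that $\Sigma$, $\Sigma_\st$, and their estimators are exactly the matrices of \citet[Section 6]{Zhang2023}.

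\begin{remark}
The covariance ordering gives a comparison of local power under Assumptions \ref{a:mom}--\ref{a:normal}. Start from a law satisfying $H_0$, fix $\delta\in\mathbb R^{K+1}$, and add $n^{-1/2}\delta_{X_i}$ to $Y_i(1)$. Both estimators move by exactly $n^{-1/2}\delta$, while $\hat\Sigma_\md$ and $\hat\Sigma_\st$ do not change. The modified and stratified-adjusted statistics thus have noncentral $\chi^2_K$ limits with parameters $(R\delta)\T(RGR\T)^{-1}R\delta$, for $G=\Sigma$ and $G=\Sigma_\st$ respectively. The second parameter is at least the first, so the stratified-adjusted test has at least as much limiting power.
\end{remark}

\begin{remark}
Theorems 1--10 of \citet{Zhang2023} follow on taking $K=1$, when each Wald statistic is a squared $t$-statistic. In particular, by Theorem~\ref{thm:wald} and Lemma~\ref{lem:cov}, the usual $t$-statistic centered at $R\tau$ has a normal limit with variance $R\Sigma R\T/R\Sigma_\hc R\T\le1$, with equality exactly under \eqref{eq:equal}. If $X$ is a function of $S$, each $g^S(s)$ is a multiple of one basis vector. Then $\Sigma$ is diagonal, and \eqref{eq:equal} becomes $\{\pi_1\pi_0-q(s)\}g^S(s)=0$ for all $s$, which is the condition in their Theorem~2.
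\end{remark}

\section{Discussion}\label{sec:disc}

Under Assumption~\ref{a:ind}, a design affects the law of a symmetric statistic only through the numbers treated in the strata. We are therefore free to choose which units of a stratum are treated, and sorting makes a choice that is nearly nonrandom. Only the randomization strata are sorted. A covariate that was not used in the design enters through the functions $u$ and $v$ in Theorem~\ref{thm:sum}, so it requires no second construction on the finer cells $(S,X)$.

As in \citet{Zhang2023}, the numbers of strata and covariate levels are fixed, the target $\pi$ is common to all strata, and the imbalance conditions are hypotheses on the design. The common target is what allows one cutoff to serve every stratum. We make no claim about a growing number of strata or about interactions with continuous covariates.

\begin{thebibliography}{99}

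\bibitem[Bannick et~al.(2023)]{Bannick2023}
Bannick, M.~S., Shao, J., Liu, J., Du, Y., Yi, Y., and Ye, T. (2023).
A general form of covariate adjustment in randomized clinical trials. arXiv:2306.10213.

\bibitem[Bugni et~al.(2018)]{Bugni2018}
Bugni, F.~A., Canay, I.~A., and Shaikh, A.~M. (2018).
Inference under covariate-adaptive randomization.
\emph{Journal of the American Statistical Association}, 113:1784--1796.

\bibitem[Efron(1971)]{Efron1971}
Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika}, 58:403--417.

\bibitem[H\'ajek(1960)]{Hajek1960}
H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population.
\emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 5:361--374.

\bibitem[Kim et~al.(2026)]{Kim2026}
Kim, R.~C., Gilbert, B., Zabih, R., Santacatterina, M., and D\'iaz, I. (2026).
Data-adaptive and model-robust covariate adjustment for time-to-event outcomes in stratified randomized trials. arXiv:2604.28047.

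\bibitem[Ma et~al.(2022)]{Ma2022}
Ma, W., Tu, F., and Liu, H. (2022).
Regression analysis for covariate-adaptive randomization: A robust and efficient inference perspective.
\emph{Statistics in Medicine}, 41:5645--5661.

\bibitem[Pocock and Simon(1975)]{Pocock1975}
Pocock, S.~J. and Simon, R. (1975).
Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial.
\emph{Biometrics}, 31:103--115.

\bibitem[Rafi(2023)]{Rafi2023}
Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.

\bibitem[Shao et~al.(2010)]{Shao2010}
Shao, J., Yu, X., and Zhong, B. (2010).
A theory for testing hypotheses under covariate-adaptive randomization. \emph{Biometrika}, 97:347--360.

\bibitem[Tsiatis et~al.(2008)]{Tsiatis2008}
Tsiatis, A.~A., Davidian, M., Zhang, M., and Lu, X. (2008).
Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: A principled yet flexible approach.
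\emph{Statistics in Medicine}, 27:4658--4677.

\bibitem[Wang et~al.(2023)]{Wang2023}
Wang, B., Susukida, R., Mojtabai, R., Amin-Esmaeili, M., and Rosenblum, M. (2023).
Model-robust inference for clinical trials that improve precision by stratified randomization and covariate adjustment.
\emph{Journal of the American Statistical Association}, 118:1152--1163.

\bibitem[Ye et~al.(2022)]{Ye2022}
Ye, T., Yi, Y., and Shao, J. (2022).
Inference on the average treatment effect under minimization and other covariate-adaptive randomization methods.
\emph{Biometrika}, 109:33--47.

\bibitem[Zelen(1974)]{Zelen1974}
Zelen, M. (1974). The randomization and stratification of patients to clinical trials.
\emph{Journal of Chronic Diseases}, 27:365--375.

\bibitem[Zhang and Ma(2023)]{Zhang2023}
Zhang, L. and Ma, W. (2023). Interaction tests with covariate-adaptive randomization. arXiv:2311.17445.

\end{thebibliography}

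\appendix
\titleformat{\section}{\normalfont\Large\bfseries}{Appendix \thesection}{1em}{}

\section{Notation for the covariance matrices}\label{app:not}

For any vectors $y_1$ and $y_0$, expanding the right side shows that
\begin{equation}\label{eq:square}
\frac{y_1y_1\T}{\pi_1}+\frac{y_0y_0\T}{\pi_0}
=(y_1-y_0)(y_1-y_0)\T+\pi_1\pi_0\Big(\frac{y_1}{\pi_1}+\frac{y_0}{\pi_0}\Big)\Big(\frac{y_1}{\pi_1}+\frac{y_0}{\pi_0}\Big)\T.
\end{equation}
Taking $y_a$ to be $r_a$, $r_a^S$, and $r_a^{SX}$ in turn, we can rewrite \eqref{eq:hc}, \eqref{eq:Sigma}, and \eqref{eq:strat} as
\begin{align}
\Sigma_\hc&=M(h)+\pi_1\pi_0M(g),\label{eq:hc2}\\
\Sigma&=\sum_a\pi_a^{-1}\{M(r_a)-M(r_a^S)\}+Q(g)+M(h^S),\label{eq:Sigma2}\\
\Sigma_\st&=\sum_a\pi_a^{-1}\{M(r_a)-M(r_a^{SX})\}+M(h^{SX}).\label{eq:strat2}
\end{align}

The rest of this appendix serves only to match our statements with those of \citet{Zhang2023}. Their $r_{x,i}(a)$ is $p_x$ times coordinate $x$ of our $r_a(W_i)$. After multiplication by $p_xp_y$, the $(x,y)$ entries of the three terms in \eqref{eq:Sigma2} are their $\varsigma_{\tilde r_{xy}}(\pi)$, $\varsigma_{A,r_{xy}}(\pi)$, and $\varsigma_{H,r_{xy}}$ for $x\ne y$, and the corresponding variances for $x=y$. After multiplication by $p_x^2$, the diagonal entries of the two terms in \eqref{eq:strat2} are their $\varsigma^2_{\check Y|X_i=x}(\pi)$ and $\varsigma^2_{H,Y^x|X_i=x}$. Their estimators result from substituting sample quantities into these terms through \eqref{eq:means} and $M(r_a)=\diag(\sigma^2_{ax}/p_x:x\in\mathcal X)$. Since \eqref{eq:square} holds for arbitrary vectors, these estimators equal $\hat\Sigma_\md$ and $\hat\Sigma_\st$.

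For stratification covariates, their Section 3 uses a slight variant. With $\omega_s=n_{.x}(s)/n_x$, the quantity $\sum_s\omega_s\{\hat\mu_{ax}(s)-\bar Y_{ax}\}^2$ in the first term is replaced by $\sum_s\omega_s\hat\mu_{ax}(s)^2-\bar Y_{ax}^2$. The two have the same probability limit, by Theorem~\ref{thm:sum}(i) and $\sum_sp_{.x}(s)\mu_{ax}(s)=p_x\mu_{ax}$. Our proofs use only the consistency of the covariance estimators, so they cover this variant too.

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{thm:sum}}

\begin{proof}
By Assumption~\ref{a:ind}, given $(A^{(n)},S^{(n)})$ the $W_i$ are independent, and those in stratum $s$ have the law of $W$ given $S=s$. Hence rearranging the $A_i$ within strata, by a rule depending only on $(A^{(n)},S^{(n)})$, does not change the law of any sum $\sum_iF(A_i,W_i)$. It also preserves Assumption~\ref{a:ind} and every $D_n(s)$. We may therefore assume that in each stratum the treated units have the smallest indices.

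Let $b_i=I(i\le\pi n)$. Along each stratum, both $(A_i)$ and $(b_i)$ consist of ones followed by zeros, so $A_i-b_i$ does not change sign there. Consequently,
\begin{equation}\label{eq:key}
\Delta_n:=\sum_{i=1}^n|A_i-b_i|
=\sum_{s\in\mathcal S}\Big|D_n(s)-\sum_{i=1}^n(b_i-\pi)I(S_i=s)\Big|=o_P(n),
\end{equation}
by Assumption~\ref{a:weak} and the law of large numbers. As $\Delta_n\le n$, it follows that $E(\Delta_n)=o(n)$.

(i) Conditioning on $(A^{(n)},S^{(n)})$ gives
\[
E\Big|\sum_i(A_i-b_i)f_i\Big|\le E(\Delta_n)\max_sE(|f|\mid S=s)=o(n).
\]
The claim now follows from the law of large numbers for the two blocks $i\le\pi n$ and $i>\pi n$.

(ii) Let $\tilde v=v-v^S$. Given $(A^{(n)},S^{(n)})$, the $\tilde v_i$ are independent with mean zero, so
\[
E\Big\|\sum_i(A_i-b_i)\tilde v_i\Big\|^2\le E(\Delta_n)\max_sE(\|\tilde v\|^2\mid S=s)=o(n).
\]
Thus $T_n(u,v)=U_n+V_n+o_P(1)$, where
\[
U_n=\frac1{\sqrt n}\sum_{i\le\pi n}(u_i+\pi_0\tilde v_i)+\frac1{\sqrt n}\sum_{\pi n<i\le n}(u_i-\pi_1\tilde v_i),
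\qquad V_n=\sum_s\frac{D_n(s)}{\sqrt n}\,v^S(s).
\]
The two sums in $U_n$ are independent, have nonrandom lengths, and have centered i.i.d.\ terms. By the classical central limit theorem, $U_n\indist N(0,\Omega)$ with
\[
\Omega=\pi_1M(u+\pi_0\tilde v)+\pi_0M(u-\pi_1\tilde v)=M(u)+\pi_1\pi_0M(\tilde v).
\]
If $v^S=0$, then $V_n=0$ and we are done. Otherwise, since $U_n$ is a function of $W^{(n)}$ and $V_n$ is a function of $(A^{(n)},S^{(n)})$, Assumption~\ref{a:ind} gives, for $t\in\mathbb R^d$,
\[
E\exp\{\mathrm it\T(U_n+V_n)\}
=E\big[\exp(\mathrm it\T U_n)\,E\{\exp(\mathrm it\T V_n)\mid S^{(n)}\}\big].
\]
By Assumption~\ref{a:normal}, the inner expectation tends to the constant $\exp\{-t\T Q(v)t/2\}$ almost surely, and hence in $L^1$ because it is bounded. The right side therefore tends to $\exp[-t\T\{\Omega+Q(v)\}t/2]$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wald}}

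This proof and the next use the linear expansion and the covariance facts in Appendix~\ref{app:add}.

\begin{proof}
By Lemma~\ref{lem:lin} and Theorem~\ref{thm:sum}(ii), $\sqrt n(\hat\tau-\tau)$ has a centered normal limit. By \eqref{eq:pyth} and \eqref{eq:hc2}, its covariance is
\[
M(h)+\pi_1\pi_0M(g-g^S)+Q(g)=\Sigma_\hc-\pi_1\pi_0M(g^S)+Q(g)=\Sigma.
\]
Under $H_0$, we get $\sqrt nR\hat\tau\indist N(0,R\Sigma R\T)$. Since $R$ has rank $K$, Lemma~\ref{lem:cov} and Slutsky's theorem show that the modified statistic converges in law to $\chi^2_K$. They also show that the usual statistic converges in law to $\sum_{j=1}^K\lambda_j\xi_j^2$. Here the $\xi_j$ are independent standard normal variables, and the $\lambda_j\in(0,1]$ are the eigenvalues of $(R\Sigma_\hc R\T)^{-1}R\Sigma R\T$. This law is continuous, so the rejection probability of the usual test tends to
\[
\alpha-\pr\Big(\sum_j\lambda_j\xi_j^2\le\chi^2_{K,1-\alpha}<\sum_j\xi_j^2\Big).
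\]
The event is empty if all $\lambda_j=1$. If some $\lambda_j<1$, it contains a neighborhood of a point on the $j$th coordinate axis and has positive probability. Finally, all $\lambda_j=1$ if and only if $R(\Sigma_\hc-\Sigma)R\T=0$. By \eqref{eq:Sigma} this matrix is a sum of positive semidefinite terms, and they all vanish exactly when \eqref{eq:equal} holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:strat}}

\begin{proof}
Since $(g-g^{SX})^S=0$, Theorem~\ref{thm:sum}(ii) applies to $T_n(h,g-g^{SX})$ without Assumption~\ref{a:normal}. By Lemma~\ref{lem:lin}, $\sqrt n(\hat\tau_\st-\tau)$ therefore has a centered normal limit with covariance
\[
M(h)+\pi_1\pi_0M(g-g^{SX})=\Sigma_\hc-\pi_1\pi_0M(g^{SX})=\Sigma_\st .
\]
By Lemma~\ref{lem:cov} and Slutsky's theorem, the Wald statistic converges in law to $\chi^2_K$ under $H_0$. The covariance ordering is part of Lemma~\ref{lem:cov}.
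\end{proof}

\section{Additional results}\label{app:add}

\begin{lemma}\label{lem:lin}
Under Assumptions \ref{a:mom}, \ref{a:ind}, and \ref{a:weak},
$\sqrt n(\hat\tau_\st-\tau)=T_n(h,g-g^{SX})+o_P(1)$.
If Assumption~\ref{a:normal} also holds, then $\sqrt n(\hat\tau-\tau)=T_n(h,g)+o_P(1)$.
\end{lemma}

\begin{proof}
Write $\hat\tau_C=\hat\tau_\st$ for $C=SX$ and $\hat\tau_C=\hat\tau$ for $C=X$. Let $N_c$ count the units with $C_i=c$, let $N_{ac}$ count those among them in arm $a$, and put $P_n=\diag\{n_x/(np_x):x\in\mathcal X\}$. In both cases, the definition of the estimator says that
\[
P_n(\hat\tau_C-\tau)=\sum_c\frac{N_c}{n}(\bar r_{1c}-\bar r_{0c}),
\]
where $\bar r_{ac}$ is the average of $r_a(W_i)$ over the units with $A_i=a$ and $C_i=c$. Centering each average at $r_a^C(c)$ gives
\begin{equation}\label{eq:exact}
\sqrt nP_n(\hat\tau_C-\tau)=\frac1{\sqrt n}\sum_ih_i^C+\sum_c\Big(\frac{N_c}{N_{1c}}L_{1c}-\frac{N_c}{N_{0c}}L_{0c}\Big),
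\end{equation}
where, with $f=I(C=c)(r_a-r_a^C)$,
\[
L_{ac}=\frac1{\sqrt n}\sum_iI(A_i=a)f_i=T_n\big(\pi_af,(2a-1)f\big).
\]
Here $E(f)=0$, and $f^S=0$ when $C=SX$. Theorem~\ref{thm:sum} thus gives $L_{ac}=O_P(1)$ and $N_c/N_{ac}\inp1/\pi_a$, so replacing these ratios by their limits changes \eqref{eq:exact} by $o_P(1)$. Now apply the identity
\[
\frac{A_iy_1}{\pi_1}-\frac{(1-A_i)y_0}{\pi_0}=y_1-y_0+(A_i-\pi)\Big(\frac{y_1}{\pi_1}+\frac{y_0}{\pi_0}\Big)
\]
with $y_a=(r_a-r_a^C)(W_i)$. The right side of \eqref{eq:exact} becomes $T_n(h,g-g^C)+o_P(1)$, which is $O_P(1)$ by Theorem~\ref{thm:sum}(ii). Both claims follow, since $P_n$ tends to the identity matrix and $g^X=0$.
\end{proof}

\begin{lemma}\label{lem:cov}
Under Assumptions \ref{a:mom}, \ref{a:ind}, and \ref{a:weak}, $\hat\Sigma_\hc\inp\Sigma_\hc$, $\hat\Sigma_\st\inp\Sigma_\st$, and $\Sigma_\st$ is positive definite. If Assumption~\ref{a:normal} also holds, then $\hat\Sigma_\md\inp\Sigma$ and $\Sigma_\hc\succeq\Sigma\succeq\Sigma_\st$.
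\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:sum}(i) to $f=Y(a)^kI(S=s,X=x)$ for $k=0,1,2$. It shows that $n_{ax}/n\inp\pi_ap_x$ and that all sample proportions, means, and variances are consistent. The covariance estimators are continuous functions of these quantities, so they are consistent too.

By \eqref{eq:pyth} and \eqref{eq:strat2}, $\Sigma_\st\succeq M(r_1-r_1^{SX})/\pi_1$. The matrix $M(r_1-r_1^{SX})$ is diagonal, and its entries $p_x^{-2}\sum_sp_{.x}(s)\var\{Y(1)\mid S=s,X=x\}$ are positive by Assumption~\ref{a:mom}. Next, $\Sigma_\hc\succeq\Sigma$ by \eqref{eq:Sigma}, because $q(s)\le\pi_1\pi_0$. Finally, \eqref{eq:Sigma}, \eqref{eq:strat}, and \eqref{eq:pyth} with $f=g^{SX}$ and $C=S$ give
\[
\Sigma-\Sigma_\st=\pi_1\pi_0M(g^{SX}-g^S)+Q(g)\succeq0.\qedhere
\]
\end{proof}

\end{document}
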